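# EXISTENCE IN MULTIDISCIPLINARY FREE MATERIAL OPTIMIZATION BY ONE ORTHOGONAL PROJECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Haslinger, Kočvara, Leugering and Stingl that free material optimization problems with design, displacement and stress constraints have optimal solutions. As in their work, the materials are symmetric and uniformly positive definite, the cost and the constraints are lower semicontinuous in the appropriate sense, and the problem is feasible. The original proof quotes the H-compactness theorem and the bound of the H-limit by the weak-\* limit. We obtain both from a single orthogonal projection in a Hilbert space of bounded sequences, assuming no result from homogenization theory. We also recover the convergence of the penalty approximation and, for continuous costs without explicit constraints on the state, of the two-level discretization.

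**Key words.** free material optimization, state constraints, H-convergence, orthogonal projection

**AMS subject classifications.** 74B05, 74P05, 35B27, 49J45

## 1. Introduction

In free material optimization (FMO) one designs an elastic body by choosing its whole stiffness tensor at every point [4]. For minimum compliance, convexity and weak-\* compactness give an optimal design. This argument breaks down once displacements or stresses are constrained, because the state does not depend continuously on the material in the weak-\* topology.

Haslinger, Kočvara, Leugering and Stingl [10] proved existence for such *multidisciplinary* problems, with a positive lower bound on the material, by means of H-convergence. Their result is the basis of later existence theory in FMO [17]. Its proof is brief because the difficulty lies in two quoted theorems [1, Theorem 1.4.2 and Proposition 1.4.9]:

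- a uniformly bounded and uniformly elliptic sequence of materials has an H-convergent subsequence;
- the H-limit is not stiffer than the weak-\* limit.

A third quoted result carries the theory over to mixed boundary conditions.

We prove the two theorems together, directly for mixed boundary conditions. The elastic energy defines an inner product on bounded *sequences* of fields, and we project onto the orthogonal complement of the strains of weakly null displacements. The projection commutes with multiplication by smooth functions, so it defines a pointwise material law. This law is the H-limit, because equilibrium is an orthogonality relation. It lies below the weak-\* limit, because a projection does not increase norms. The only tools are Korn's inequality, Rellich's theorem and elementary functional analysis.

Section 2 contains the model, a comparison with earlier proofs, the projection argument (Theorem 2.3) and the existence theorem (Theorem 2.6). Section 3 treats approximation and is not needed for existence.

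We write $\mathbb S^{\bar N}$ for the symmetric $\bar N\times\bar N$ matrices and $A\preccurlyeq B$ if $B-A$ is positive semidefinite. Inequalities between functions hold almost everywhere. Compactness and semicontinuity are always meant sequentially.

## 2. The model and the existence of optimal materials

### 2.1. The FMO model

Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be a bounded Lipschitz domain, clamped on a nonempty open part $\Gamma_0$ of its boundary. Strains and stresses are written in an orthonormal basis of the symmetric tensors, so they are vectors in $\mathbb R^{\bar N}$ with $\bar N=N(N+1)/2$. Put

$$\mathcal V=\{w\in H^1(\Omega;\mathbb R^N)\mid w=0\text{ on }\Gamma_0\},\qquad L=L^2(\Omega;\mathbb R^{\bar N}),$$

and denote the inner product and norm of $L$ by $(\cdot,\cdot)$ and $\|\cdot\|$. The strain of $w$ is $e(w)=\operatorname{sym}\nabla w$. We use two classical facts.

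- *Korn's inequality:* $\|w\|_{H^1}\le C\|e(w)\|$ for all $w\in\mathcal V$.
- *Rellich's theorem:* weak convergence in $H^1$ implies strong convergence in $L^2$.

For $0<\alpha\le\beta$ let

$$\mathcal E^{\alpha,\beta}=\{E\in L^\infty(\Omega;\mathbb S^{\bar N})\mid \alpha I\preccurlyeq E\preccurlyeq\beta I\}.$$

Given $E\in\mathcal E^{\alpha,\beta}$ and a load $\ell\in\mathcal V'$, Korn's inequality and the Riesz theorem give a unique $u_E\in\mathcal V$ with

$$(Ee(u_E),e(w))=\ell(w)\qquad\forall w\in\mathcal V. \tag{2.1}$$

The stress is $\sigma_E=Ee(u_E)$. The linear maps $\ell\mapsto(u_E,\sigma_E)\in\mathcal V\times L$ are bounded uniformly in $E\in\mathcal E^{\alpha,\beta}$.

For positive $\varepsilon,\bar\rho,\bar v$, the set of admissible materials is

$$\mathcal E^\varepsilon=\Big\{E\in L^\infty(\Omega;\mathbb S^{\bar N})\ \Big|\ E\succcurlyeq\varepsilon I,\ \ \operatorname{Tr}E\le\bar\rho,\ \ \int_\Omega\operatorname{Tr}E\,dx\le\bar v\Big\}.$$

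The lower bound is non-strict, as the closedness argument in [10, Lemma 2.5] requires. We assume $\mathcal E^\varepsilon\neq\emptyset$. The eigenvalues of a positive matrix do not exceed its trace, so $\mathcal E^\varepsilon\subset\mathcal E^{\varepsilon,\bar\rho}$.

### 2.2. Earlier routes to compactness

The compactness theorem is due to Spagnolo [15] for symmetric scalar equations and to Murat and Tartar [14] without symmetry. There are two established lines of proof.

The first is the method of oscillating test functions [14, 16, 1]. One extracts a weak limit of the solution operators and shows that it is invertible. The inverse produces solutions whose weak limits have constant strain on a subdomain. A div–curl argument then gives pointwise relations between limits, from which the material is assembled over an exhaustion of $\Omega$. The bound by the weak-\* limit takes a further argument. A recent version of the compactness proof, covering elasticity with general boundary conditions, is [6, Theorem 3.4].

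The second is Γ-convergence [8, 2]. One localizes the energies, proves a cut-off estimate, shows that the limit is a measure and represents it as an integral. Convergence of the stresses is deduced afterwards.

The proof below shares its initial extraction of a subsequence with the first method. Its use of the product rule and Rellich's theorem is also the mechanism behind the div–curl lemma. However, it inverts no limit operator, constructs no special solutions, identifies no limit of a product of two oscillating fields, and uses no exhaustion or set functions. Both bounds on the H-limit are read off from its definition. The price is that we use the symmetry of the materials, which holds in FMO, and a generalized limit.

The ingredients have their own history. Effective tensors of periodic and stationary random media are classically described by orthogonal decompositions [9, 11, 13]. The related Schur complements underlie Waurick's nonlocal H-convergence [18], whose limits are general operators. Turning bounded sequences into a Hilbert space by a generalized limit goes back to Calkin [7] and Berberian [5]. Our contribution is to combine these ideas so that they apply to an arbitrary sequence of materials, with locality following from the invariance of one subspace. We have not found this argument in the literature.

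### 2.3. H-convergence by projection

**Definition 2.1.** A sequence $\{E_n\}$ in $\mathcal E^{\alpha,\beta}$ *H-converges* to $E\in\mathcal E^{\alpha,\beta}$, written $E_n\xrightarrow{H}E$, if for every $\ell\in\mathcal V'$

$$u_{E_n}\rightharpoonup u_E\ \text{ in }\mathcal V,\qquad \sigma_{E_n}\rightharpoonup\sigma_E\ \text{ in }L.$$

**Remark 2.2.** In [10] the loads are square integrable volume and surface forces. These are dense in $\mathcal V'$, so by the uniform bound following (2.1) the two definitions agree.

H-limits are unique. Indeed, every $u\in\mathcal V$ equals $u_E$ for some load, so two limits $E,E'$ satisfy $Ee(u)=E'e(u)$ for all $u\in\mathcal V$. On a ball compactly contained in $\Omega$, the strain $e(u)$ can be any constant.

**Theorem 2.3.** *Every sequence in $\mathcal E^{\alpha,\beta}$ has a subsequence $\{E_n\}$ such that, for some $\bar E,E^*\in\mathcal E^{\alpha,\beta}$,*

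$$E_n\overset{*}{\rightharpoonup}\bar E,\qquad E_n\xrightarrow{H}E^*,\qquad E^*\preccurlyeq\bar E .$$

*Proof.* Pass to a subsequence such that $E_n\overset{*}{\rightharpoonup}\bar E\in\mathcal E^{\alpha,\beta}$ and such that $u_{E_n}$ and $\sigma_{E_n}$ converge weakly for every load. A diagonal argument achieves this for a countable dense set of loads, and the uniform bound extends it to all of $\mathcal V'$.

Fix a linear functional $\operatorname{Lim}$ on bounded real sequences with

$$\liminf t_n\le\operatorname{Lim}t_n\le\limsup t_n .$$

It exists by the Hahn–Banach theorem, since $\limsup$ is sublinear.

*Step 1: the projection.* For bounded sequences $a=\{a_n\}$ and $b=\{b_n\}$ in $L$ set

$$[a,b]=\operatorname{Lim}\,(E_na_n,b_n).$$

This form is symmetric and positive semidefinite. Factoring out its null space and completing, we obtain a Hilbert space $\mathcal H$. Sequences with $\|a_n-b_n\|\to0$ define the same element of $\mathcal H$. We regard $z\in L$ as a constant sequence, so that $[z,z]=(\bar Ez,z)\le\beta\|z\|^2$.

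Consider the linear subspace

$$\mathcal W=\big\{\{e(w_n)\}\ \big|\ w_n\rightharpoonup0\text{ in }\mathcal V\big\}\subset\mathcal H,$$

and let $P$ be the orthogonal projection of $\mathcal H$ onto $\mathcal W^\perp$. Define a bounded self-adjoint operator $T$ on $L$ by

$$(Tz,y)=[Pz,y]\qquad(z,y\in L). \tag{2.2}$$

Then $(Tz,z)=[Pz,Pz]=\inf_{a\in\mathcal W}[z+a,z+a]$, and therefore

$$\alpha\|z\|^2\le(Tz,z)\le(\bar Ez,z). \tag{2.3}$$

For the upper bound take $a=0$. For the lower bound note that $z+e(w_n)\rightharpoonup z$, whence

$$[z+a,z+a]\ge\alpha\liminf\|z+e(w_n)\|^2\ge\alpha\|z\|^2 .$$

*Step 2: $T$ is a material.* Let $\varphi\in C^\infty(\bar\Omega)$ be scalar. We have

$$[\varphi a,b]=[a,\varphi b],\qquad[\varphi a,\varphi a]\le\|\varphi\|_\infty^2[a,a],$$

so multiplication by $\varphi$ is a bounded self-adjoint operator on $\mathcal H$. It maps $\mathcal W$ into itself. Indeed, if $w_n\rightharpoonup0$ in $\mathcal V$, then $\varphi w_n\rightharpoonup0$ in $\mathcal V$, and by Rellich's theorem

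$$e(\varphi w_n)-\varphi e(w_n)=\operatorname{sym}(w_n\otimes\nabla\varphi)\to0\quad\text{in }L .$$

Being self-adjoint, the operator preserves $\mathcal W^\perp$ as well, so it commutes with $P$. Thus $[P(\varphi z),y]=[Pz,\varphi y]$, which by (2.2) means

$$T(\varphi z)=\varphi\,Tz .$$

Define a matrix field $E^*$ with entries in $L^2(\Omega)$ by $E^*\xi=T\xi$ for constant $\xi\in\mathbb R^{\bar N}$. Then $T(\varphi\xi)=\varphi E^*\xi$. For constant $\xi,\eta$, the identity $(T(\varphi\xi),\eta)=(\varphi\xi,T\eta)$ holds for all $\varphi$ and shows that $E^*$ is symmetric. Taking $z=\varphi\xi$ in (2.3) gives

$$\int_\Omega\varphi^2\alpha|\xi|^2dx\le\int_\Omega\varphi^2\,E^*\xi\cdot\xi\,dx\le\int_\Omega\varphi^2\,\bar E\xi\cdot\xi\,dx .$$

Letting $\varphi^2$ concentrate at Lebesgue points of $E^*$ and $\bar E$, we get $\alpha I\preccurlyeq E^*\preccurlyeq\bar E$. In particular $E^*\in\mathcal E^{\alpha,\beta}$. The fields $\varphi\xi$ span a dense subspace of $L$, so $Tz=E^*z$ for all $z\in L$.

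*Step 3: $E^*$ is the H-limit.* Fix a load $\ell$, let $u$ and $\sigma$ be the weak limits of $u_{E_n}$ and $\sigma_{E_n}$, and put $a=\{e(u_{E_n})\}$. If $w_n\rightharpoonup0$ in $\mathcal V$, then (2.1) gives

$$[a,\{e(w_n)\}]=\operatorname{Lim}\,\ell(w_n)=0 .$$

Hence $a\in\mathcal W^\perp$. Also $a-e(u)\in\mathcal W$, because $u_{E_n}-u\rightharpoonup0$. Together these say that $a=Pe(u)$. Consequently, for every $y\in L$,

$$(\sigma,y)=[a,y]=[Pe(u),y]=(E^*e(u),y),$$

that is, $\sigma=E^*e(u)$. Passing to the limit in $(\sigma_{E_n},e(w))=\ell(w)$ shows that $u$ solves (2.1) for $E^*$. Thus $u=u_{E^*}$ and $\sigma=\sigma_{E^*}$. □

**Remark 2.4.** By uniqueness of H-limits, $E^*$ does not depend on the choice of $\operatorname{Lim}$. The infimum in Step 1 plays the part of the cell problem of periodic homogenization, with weakly null sequences in place of periodic correctors.

### 2.4. The existence theorem

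**Lemma 2.5.** *Every sequence in $\mathcal E^\varepsilon$ has a subsequence with a weak-\* limit $\bar E\in\mathcal E^\varepsilon$ and an H-limit $E^*\in\mathcal E^\varepsilon$, and $E^*\preccurlyeq\bar E$.*

*Proof.* Apply Theorem 2.3 with $\alpha=\varepsilon$ and $\beta=\bar\rho$. The two trace constraints are linear inequalities and pass to the weak-\* limit $\bar E$. They hold for $E^*$ because $\operatorname{Tr}E^*\le\operatorname{Tr}\bar E$. □

From now on the load is fixed. The data of the optimization problem are constants $C_u,C_\sigma,C_\Phi$ and the following functionals.

**(A1)** The cost $J:\mathcal E^\varepsilon\times\mathcal V\to\mathbb R$ is such that $F(E):=J(E,u_E)$ is lower semicontinuous on $\mathcal E^\varepsilon$ under H-convergence.

**(A2)** The state functionals $g_I:\mathcal V\to\mathbb R$ and $g_{II}:L\to\mathbb R$ are weakly lower semicontinuous.

**(A3)** The design functional $\Phi:\mathcal E^\varepsilon\to\mathbb R$ is weakly-\* lower semicontinuous, and $E\preccurlyeq E'$ implies $\Phi(E)\le\Phi(E')$.

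Assumption (A1) follows from hypothesis (2.14) of [10], which asks that $\liminf J(E_n,v_n)\ge J(E,v)$ whenever $E_n\xrightarrow{H}E$ and $v_n\rightharpoonup v$. Assumption (A3) covers the monotone integral functionals of [10, Section 2.5] and [3]. The multidisciplinary problem is

$$\min_{E\in\mathcal E^\varepsilon}J(E,u_E)\quad\text{subject to}\quad g_I(u_E)\le C_u,\quad g_{II}(\sigma_E)\le C_\sigma,\quad\Phi(E)\le C_\Phi. \tag{$\mathcal P$}$$

Any of the three constraints may be absent. The next theorem contains Theorems 2.6 and 2.8 of [10] and the existence statement for problem (2.21)–(2.23) there. We make explicit the necessary assumption of feasibility.

**Theorem 2.6.** *Under* (A2) *and* (A3)*, the feasible set of $(\mathcal P)$ is H-compact. If it is nonempty and* (A1) *holds, then $(\mathcal P)$ has a solution.*

*Proof.* Given a feasible sequence, take the subsequence $\{E_n\}$ and the limits $\bar E,E^*$ from Lemma 2.5. Then

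$$
\begin{aligned}
g_I(u_{E^*})&\le\liminf g_I(u_{E_n})\le C_u,\\
g_{II}(\sigma_{E^*})&\le\liminf g_{II}(\sigma_{E_n})\le C_\sigma,\\
\Phi(E^*)\le\Phi(\bar E)&\le\liminf\Phi(E_n)\le C_\Phi,
\end{aligned}
$$

so $E^*$ is feasible. If the sequence is minimizing, (A1) shows that $E^*$ is optimal. □

The same proof allows any number of constraints and load cases. Convex continuous functionals of $u_E$ or $\sigma_E$ are weakly lower semicontinuous, so they may serve as costs or as constraints. Examples are the compliance $\ell(u_E)$, the tracking functional $\|u_E-u_0\|_{L^2}^2$, and the stress functional $\int_\omega M\sigma_E\cdot\sigma_E\,dx$ with $\omega\subset\Omega$ measurable and $M\succcurlyeq0$.

## 3. Discretization and penalization

For completeness we derive the convergence theorems of [10, Section 3]. The arguments are the standard ones and follow that paper. As there, the constraint on $\Phi$ is omitted.

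### 3.1. Discretization of the design and the state

In this subsection $(\mathcal P)$ has no state constraints, and we add a continuity assumption.

**(A4)** $J(E_n,v_n)\to J(E,v)$ whenever $E_n,E\in\mathcal E^\varepsilon$, $E_n\to E$ in $L^2$ and $v_n\to v$ in $\mathcal V$.

For $\kappa>0$, partition $\Omega$ into finitely many cells of positive measure and diameter at most $\kappa$. Let $\mathcal E^\varepsilon_\kappa$ consist of the materials in $\mathcal E^\varepsilon$ that are constant on each cell. This is a compact subset of a finite-dimensional space.

Averaging over cells defines a map $\Pi_\kappa:\mathcal E^\varepsilon\to\mathcal E^\varepsilon_\kappa$. We have $\Pi_\kappa E\to E$ in $L^2$ as $\kappa\to0$, since averaging is an $L^2$ contraction and the convergence is clear for uniformly continuous functions.

Let $\mathcal V_h\subset\mathcal V$ be finite-dimensional subspaces with $\operatorname{dist}(w,\mathcal V_h)\to0$ as $h\to0$ for each $w\in\mathcal V$. Let $u_{E,h}\in\mathcal V_h$ be the Galerkin solution of (2.1). Problem $(\mathcal P)_\kappa$ is to minimize $F$ over $\mathcal E^\varepsilon_\kappa$. Problem $(\mathcal P)_{\kappa h}$ is to minimize $F_h(E):=J(E,u_{E,h})$ over the same set.

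**Lemma 3.1.** *Let $E_n,E\in\mathcal E^\varepsilon$, $E_n\to E$ in $L^2$ and $h_n\to0$. Then $u_{E_n}\to u_E$ and $u_{E_n,h_n}\to u_E$ strongly in $\mathcal V$.*

*Proof.* Let $u_n$ be either sequence, and choose $w_n\to u_E$ in the corresponding spaces $\mathcal V$ or $\mathcal V_{h_n}$. Testing the equations for $u_n$ and $u_E$ with $d_n=u_n-w_n$ gives

$$\varepsilon\|e(d_n)\|^2\le(E_ne(d_n),e(d_n))=(Ee(u_E)-E_ne(w_n),e(d_n)).$$

The $E_n$ are uniformly bounded and converge in measure, so $E_ne(w_n)\to Ee(u_E)$ in $L$ by dominated convergence. Korn's inequality now gives $d_n\to0$. □

**Theorem 3.2.** *Assume* (A1) *and* (A4)*, with no state constraints. Then $(\mathcal P)_\kappa$ and $(\mathcal P)_{\kappa h}$ have solutions, and the following hold.*

(a) *Every sequence of solutions of $(\mathcal P)_\kappa$, $\kappa\to0$, has an H-convergent subsequence. Every such limit solves $(\mathcal P)$, and the states converge weakly in $\mathcal V$.*

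(b) *For fixed $\kappa$, every sequence of solutions of $(\mathcal P)_{\kappa h}$, $h\to0$, has a subsequence converging in $L^\infty$. Every such limit solves $(\mathcal P)_\kappa$, and the discrete states converge strongly in $\mathcal V$.*

*Proof.* The function $F$ is continuous on the compact set $\mathcal E^\varepsilon_\kappa$ by (A4) and Lemma 3.1. So is $F_h$, since $u_{E,h}$ solves an invertible linear system depending continuously on $E$. Hence minimizers exist.

(a) Lemma 2.5 provides the subsequence. If minimizers $E_\kappa$ H-converge to $E^*$, then $E^*\in\mathcal E^\varepsilon$ by Lemma 2.5 and Remark 2.2. For every $E\in\mathcal E^\varepsilon$, (A1), (A4) and Lemma 3.1 give

$$F(E^*)\le\liminf F(E_\kappa)\le\lim F(\Pi_\kappa E)=F(E).$$

The states converge weakly by Definition 2.1.

(b) Compactness of $\mathcal E^\varepsilon_\kappa$ provides the subsequence. If minimizers $E_h$ converge to $E^*$, then Lemma 3.1 gives convergence of the states. By (A4), $F(E^*)=\lim F_h(E_h)\le\lim F_h(E)=F(E)$ for every $E\in\mathcal E^\varepsilon_\kappa$. □

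### 3.2. Penalization of the state constraints

Let $j:\mathbb R\to\mathbb R$ be continuous and nondecreasing, with $j(t)=0$ for $t\le0$ and $j(t)>0$ for $t>0$. The last condition is not listed in [10, (3.16)], but it is needed to exclude $j\equiv0$. Put

$$p(E)=j\big(g_I(u_E)-C_u\big)+j\big(g_{II}(\sigma_E)-C_\sigma\big).$$

For $\gamma>0$, problem $(\mathcal P^\gamma)$ is to minimize $F+p/\gamma$ over $\mathcal E^\varepsilon$.

**Theorem 3.3.** *Assume* (A1) *and* (A2)*, and let $(\mathcal P)$ be feasible. Then each $(\mathcal P^\gamma)$ has a solution. Every sequence of solutions with $\gamma\to0$ has an H-convergent subsequence, and every such limit solves $(\mathcal P)$.*

*Proof.* The function $p$ is nonnegative and H-lower semicontinuous, and it vanishes exactly on the feasible set. By Theorem 2.6 without constraints, $F+p/\gamma$ has a minimizer $E_\gamma$, and $F$ has a finite minimum $m$ on $\mathcal E^\varepsilon$. For every feasible $E$,

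$$F(E_\gamma)+p(E_\gamma)/\gamma\le F(E).$$

Hence $p(E_\gamma)\le\gamma(F(E)-m)\to0$. Lemma 2.5 provides an H-convergent subsequence. Any such limit $E^*$ lies in $\mathcal E^\varepsilon$ and satisfies $p(E^*)=0$ and $F(E^*)\le\liminf F(E_\gamma)\le F(E)$. □

Theorem 3.2 in turn applies to $(\mathcal P^\gamma)$ for fixed $\gamma$ whenever the penalized cost satisfies (A4).
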